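\documentclass[final,times,authoryear,1p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}

\begin{document}
\begin{frontmatter}

\title{Validity and Failure of the Static Limit of Simultaneous Route and Departure Choice Dynamic User Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks whether the \textit{simultaneous route-and-departure choice dynamic user equilibrium} (SRDC-DUE) reduces to static traffic assignment when arrival penalties vary slowly. We consider networks without spillback, with any number of origin-destination pairs, paths of at most $L$ arcs, and penalties of slope at most $\varepsilon\le 1/2$ in absolute value. Under the Vickrey model and the affine link delay model, a time average of every equilibrium minimizes Beckmann's objective up to a normalized error $15\sqrt{\varepsilon L}$. Under the kinematic wave model, no such bound holds for any fundamental diagram whose uncongested branch is smooth and not a straight line. For each small $\varepsilon$ we construct a network with $L=15$, penalties specific to each origin-destination pair, and an equilibrium that sustains waves of an amplitude independent of $\varepsilon$. Two arbitrarily long periods of this equilibrium have the same mean flow on every path and different mean travel times.
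\end{abstract}
\end{frontmatter}

\section{Introduction}

\textit{Dynamic user equilibrium} (DUE) describes time-varying traffic in which no traveler can gain by changing route or departure time. \citet{Friesz1993} formulated it as a variational inequality, and \citet{HFY} studied its existence without \textit{a priori} bounds on the departure rates. Much of planning practice relies instead on the static equilibrium of \citet{Wardrop} and \citet{BMW}. The usual justification is that a dynamic equilibrium should look static when conditions change slowly in comparison with the duration of a trip.

We examine this justification for three link models that are standard in the existence theory of DUE:
\begin{enumerate}
\item the point queue of \citet{Vickrey}, used by \citet{HFY};
\item the affine link delay model of \citet{Friesz1993};
\item the kinematic wave model of \citet{LW} and \citet{Richards}, in the form without spillback used by \citet{BH1,BH2}.
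\end{enumerate}
It turns out to be valid for the first two and, in general, invalid for the third.

\subsection{The static limit}

When departure times are chosen, slowly varying flows cannot be assumed, because the flows are the unknowns. The only exogenous dependence on time is the arrival penalty. Slow variation therefore means that the penalty has a small slope $\varepsilon$, in units of the value of travel time. This forces the travel time on a \emph{used path} to change slowly. It does not obviously prevent individual arcs from carrying rapid oscillations that cancel along each used path. Such oscillations would survive in the averaged flows and costs.

The closest earlier results concern point queues. \citet{NdP} proposed a linear program for their stationary states. \citet{CCO} and \citet{OSV} determined the long-run behavior of equilibria with one origin-destination (O-D) pair, constant inflow and no departure time choice. With departure time choice, \citet{Fu} for corridors and \citet{Sakai} for many-to-one networks gave conditions under which a linear program yields the equilibrium costs exactly. These dynamic analyses use a common origin or destination to place all travelers on one time scale, which is not possible in many-to-many networks.

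We measure the distance from static equilibrium by the optimality gap of the time-averaged flows in Beckmann's program, per traveler and relative to the largest equilibrium cost. The main results are the following.
\begin{enumerate}
\item On every network of Vickrey and affine link delay arcs, every DUE has gap at most $15\sqrt{\varepsilon L}$, where $\varepsilon\le1/2$ and $L$ bounds the number of arcs on a path (Theorem \ref{positive}). The bound does not depend on the size of the network, the capacities or the number of O-D pairs.
\item For every fundamental diagram with a smooth nonlinear uncongested branch, Greenshields' diagram included, there are equilibria with $L=15$ whose gap stays above a positive constant as $\varepsilon\to0$ (Theorem \ref{negative}). They contain no queue and no shock. Their mean travel times are not determined by their mean path flows, so recalibrating the static cost functions would not help. The network and the O-D specific penalties depend on $\varepsilon$.
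\end{enumerate}
Thus, among diagrams with a smooth uncongested branch, the static limit holds uniformly over networks of bounded path length if and only if uncongested traffic moves at constant speed (Theorem \ref{dichotomy}). For specially designed diagrams, we also give an exactly periodic equilibrium on four arcs with one O-D pair and no penalty (Proposition \ref{four}).

\subsection{Importance of entropy production}

The last proposition of \citet{HFY} bounds equilibrium departure rates by observing that arrival time cannot increase quickly with departure time on a used path. This observation is our starting point. The logarithm of that rate of increase is a sum over the arcs of the path. Summed over all travelers, the contribution of an arc is
\[
\int u\log u\,dt-\int w\log w\,dt,
\]
where $u$ and $w$ are its inflow and outflow. We call this the entropy produced by the arc. Equilibrium behavior limits the total production to $O(\varepsilon)$ per traveler. The use of entropy in first-in-first-out (FIFO) fluid networks is due to \citet{Bramson}, who proved stability under fixed arrival rates and routing.

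A Vickrey or link delay arc produces entropy whenever its travel time changes, so oscillations must be small. A smooth kinematic wave produces none. We show that travelers can then be arranged so that each makes a best choice while together they sustain a wave. The construction uses a time-reversal symmetry, and is reminiscent of the shock-free periodic waves of gas dynamics \citep{Pego,TY}. It differs from the network oscillations of \citet{Jin}, which involve spillback and prescribed route shares.

\subsection{Organization}

Section \ref{prel} lists some elementary facts. Section \ref{dnl} describes network loading, and Section \ref{due} defines the equilibrium and its static gap. Section \ref{valid} proves the static limit. Section \ref{fail} treats kinematic waves.

\section{Mathematical preliminaries}\label{prel}

Integrals without limits are over $\R$. Smooth means $C^\infty$, and $\T\doteq\R/2\pi\mathbb Z$. We write
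\[
g(z)\doteq z\log z-z+1\ge0,\qquad z\ge0 .
\]

\noindent\textbf{Fact 1.} $|z-1|\le\sqrt{2g(z)}+g(z)$.

\smallskip
Indeed, $g(z)\ge(1-z)^2/2$ for $z\le1$. For $z\ge1$, the inequality $\log z\ge2(z-1)/(z+1)$ gives $g(z)\ge(z-1)^2/(z+1)$.

\medskip\noindent\textbf{Fact 2.} If $f\ge0$ and $|f''|\le C$ on $\R$, then $|f'|\le\sqrt{2Cf}$.

\medskip\noindent\textbf{Fact 3.} \citep{Whitney} A smooth function that is even in a variable $x$ is a smooth function of $x^2$ and the remaining variables.

\section{The dynamic network loading}\label{dnl}

\subsection{The network model}

The network is a finite directed graph. Each O-D pair $k$ has a demand $Q_k>0$ and a nonempty set $\mathcal P_k$ of simple paths, each with at most $L$ arcs. Put $N\doteq\sum_kQ_k$. The departure rates $h_p\ge0$ are integrable, have compact support in $\R$, and satisfy $\sum_{p\in\mathcal P_k}\int h_p=Q_k$. No upper bound is imposed on them.

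Arc $a$ has a free-flow time $T_a>0$ and a capacity $0<M_a<\infty$. Its inflow and outflow are $u_a$ and $w_a$, with cumulative counts $U_a$ and $W_a$. It holds $X_a=U_a-W_a$ vehicles. A vehicle entering at time $t$ leaves at time $\tau_a(t)=t+D_a(t)$.

Along a path $p=\{a_1,\dots,a_m\}$, departure at time $t$ gives the times
\begin{equation}\label{times}
t_1=t,\qquad t_{i+1}=\tau_{a_i}(t_i),\qquad\tau_p(t)\doteq t_{m+1}.
\end{equation}
The contribution of $p$ to $u_{a_i}\,dt$ is the image of the measure $h_p\,dt$ under $t\mapsto t_i$.

\subsection{The link models}

We omit the subscript $a$, and write $c(u)$ for the travel time under a steady flow $u<M$.

\medskip\noindent\textbf{Vickrey model.}
\[
D(t)=T+\frac1M\max_{s\le t}\{U(t)-U(s)-M(t-s)\},\qquad c(u)=T.
\]
\textbf{Affine link delay model.}
\[
D(t)=T+\frac{X(t)}M,\qquad c(u)=\frac{T}{1-u/M}.
\]
\textbf{Kinematic wave model.} Let $\rho(u)$ be the density at flow $u\in[0,M]$ on the uncongested branch of the fundamental diagram. It is continuous and convex, with $\rho(0)=0<\rho'(0)$. For an arc of length $\ell$, put $R=\ell\rho$ and $T=R'(0)$. Flow above capacity waits at the entrance. The Lax formula gives
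\[
W(t)=\min_s\Big\{U(s)+\max_{0\le u\le M}\big(u(t-s)-R(u)\big)\Big\},\qquad c(u)=\frac{R(u)}u,
\]
with $c(0)=T$. The exit time is $\tau(t)=\max\{t+T,\ \inf\{s:W(s)\ge U(t)\}\}$. When $\rho$ is linear, this is the Vickrey model.

Suppose that $\rho$ is smooth on $[0,M)$. Call a smooth inflow \textit{regular} if $\sup u<M$ and $\inf\,(1+R''(u)u')>0$. Then characteristics do not meet on the arc. With $\xi$ denoting position divided by length, the flow is a classical solution of
\begin{equation}\label{lwr}
\partial_tR(u)+\partial_\xi u=0,\qquad\text{and vehicles follow}\qquad dt/d\xi=c(u).
\end{equation}
The method of characteristics and smooth dependence for ordinary differential equations give the following.

\medskip\noindent\textbf{Fact 4.} For regular inflows, $\tau$ is a diffeomorphism. Near a time $t$, it depends only on the inflow within a bounded distance of $t$. It depends continuously on that inflow and on $\ell$, in the $C^\infty$ topology.

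\section{Dynamic user equilibrium and its static counterpart}\label{due}

The effective delay on $p\in\mathcal P_k$ is
\[
\Psi_p(t)\doteq\tau_p(t)-t+\mathcal F_k(\tau_p(t)).
\]
We make the following assumption on the arrival penalties, with $0<\varepsilon\le1/2$.

\medskip\noindent\textbf{A($\varepsilon$).} Each $\mathcal F_k$ is Lipschitz continuous with constant $\varepsilon$, and is normalized so that $\inf\mathcal F_k=0$.

\medskip\noindent This implies assumption A1 of \citet{HFY}, with $\phi(t)=-t$ and $\psi(t)=t+\mathcal F_k(t)$.

\begin{definition}\textbf{(Dynamic user equilibrium)}
The vector $h$ is a DUE if there are numbers $v_k$ such that, for each $p\in\mathcal P_k$, we have $\Psi_p(t)\ge v_k$ for all $t\in\R$, with equality for almost every $t$ such that $h_p(t)>0$. We put $V\doteq\max_kv_k$.
\end{definition}

Let $B_a(u)\doteq\int_0^uc_a$ for $u\le M_a$, and $B_a(u)\doteq+\infty$ for $u>M_a$. For integrable path flows $y_p\ge0$, write $y_a=\sum_{p\ni a}y_p$. Beckmann's objective is
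\[
Z(y)\doteq\sum_a\int B_a(y_a(t))\,dt+\sum_k\sum_{p\in\mathcal P_k}\int\mathcal F_k(t)\,y_p(t)\,dt .
\]
This convex functional involves no flow propagation. Suppose that $y$ minimizes it for given O-D volumes. Then, for almost every $t$, the vector $y(t)$ solves the static program of \citet{BMW} for the O-D rates at that instant. It is therefore a Wardrop equilibrium, with queueing delays on saturated arcs.

We compare a DUE with these minimizers after averaging it. The window $S\doteq V/\sqrt\varepsilon$ is long relative to a trip and short relative to the time scale $V/\varepsilon$ of the penalties. Put
\begin{equation}\label{avg}
x_p(t)\doteq\frac1{S+3V}\int_{t-S}^th_p(s)\,ds .
\end{equation}
The extra $3V$ keeps $x$ within the capacities. As a result, $x$ carries the fraction $1/(1+3\sqrt\varepsilon)$ of each demand.

\begin{definition}\textbf{(Static gap)}
The static gap of a DUE $h$ is
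\[
\Gamma_\varepsilon(h)\doteq\frac{Z(x)-\inf_yZ(y)}{NV},
\]
where $y$ ranges over all path flows with the same O-D volumes as $x$.
\end{definition}

\section{Validity of the static limit}\label{valid}

In this section, each arc follows either the Vickrey model or the affine link delay model, A($\varepsilon$) holds, and $h$ is any DUE. No existence theorem is used.

\subsection{The entropy balance}

\begin{lemma}\label{arc}
On each arc, $D$ is absolutely continuous and $D-T$ has compact support. Almost everywhere, $w\le M$ and $\tau'\ge u/M$, and $D'\le0$ where $u=0$. Moreover,
\begin{equation}\label{production}
\int u\log\tau'\,dt=M\int g(\tau')\,dt\ \in[0,\infty].
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Part 1.} On a Vickrey arc, $\tau'=u/M$ almost everywhere on $\{D>T\}$. Almost everywhere on $\{D=T\}$, we have $\tau'=1$ and $u\le M$. The first assertions follow, and $u\log\tau'=M\tau'\log\tau'$. Since $\int(\tau'-1)=\int D'=0$, we obtain \eqref{production}.

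\textbf{Part 2.} On a link delay arc, take $r_0$ before the support of $u$, and put $r_{i+1}=\tau(r_i)\ge r_i+T$. There is no outflow before $r_1$. Suppose that $m\doteq M-w$ is positive almost everywhere on $[r_i,r_{i+1}]$. On that interval $\tau$ is absolutely continuous, with
\[
M\tau'=u+m>0 .
\]
Hence $w\circ\tau=u/\tau'<M$, so $m>0$ on the next interval. Induction proves the first assertions.

Next, $(m\circ\tau)\,\tau'=M\tau'-u=m$. The function $m\log(m/M)$ is bounded and has compact support. A change of variables therefore gives
\[
\int m\log\tau'=\int m\log\frac mM-\int\Big(m\log\frac mM\Big)\circ\tau\cdot\tau'=0 .
\]
Adding this to $\int u\log\tau'$ gives $M\int\tau'\log\tau'$, and we finish as in Part 1.
\end{proof}

\begin{theorem}\label{entropy}\textbf{(Entropy balance)}
Under the assumptions of this section,
\begin{equation}\label{balance}
\sum_aM_a\int g(\tau_a')\,dt=\sum_p\int h_p\log\tau_p'\,dt\le2\varepsilon N .
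\end{equation}
Consequently, if $0\le z_a(t)\le M_a$ and $\sum_a\int z_a\le Y$, then
\begin{equation}\label{variation}
\sum_a\int z_a|D_a'|\,dt\le2\sqrt{\varepsilon NY}+2\varepsilon N .
\end{equation}
\end{theorem}

\begin{proof}
The image of $h_p\,dt$ under $t\mapsto t_i$ is dominated by $u_{a_i}dt$. Thus, for $h_p\,dt$-almost every $t$, each $\tau_{a_i}$ has a finite positive derivative at $t_i$. At such $t$,
\[
\log\tau_p'(t)=\sum_i\log\tau_{a_i}'(t_i).
\]
The negative part of $u_a\log\tau_a'$ is integrable, since $\tau_a'\ge u_a/M_a$ and $u_a$ has compact support. We may therefore integrate, sum over $p$ and group the terms by arc. Lemma \ref{arc} gives the equality in \eqref{balance}.

For $h_p\,dt$-almost every $t$ and every $t'<t$,
\[
(1-\varepsilon)\big(\tau_p(t)-\tau_p(t')\big)-(t-t')\le\Psi_p(t)-\Psi_p(t')\le0 .
\]
Hence $\log\tau_p'(t)\le-\log(1-\varepsilon)\le2\varepsilon$, which completes \eqref{balance}. Inequality \eqref{variation} follows from Fact 1 and the Cauchy--Schwarz inequality.
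\end{proof}

\subsection{Comparison with steady states}

The next lemma attaches a steady state to each arc at each time.

\begin{lemma}\label{sample}
On each arc, $X\le MV$. Moreover, there are functions $\tilde u(t)\ge0$ and $d(t)=D(t^*)$, where $t^*\in[t-V,t]$, with the following properties.
\begin{itemize}
\item[(a)] For almost every $t$, $B(z)\ge B(\tilde u(t))+d(t)(z-\tilde u(t))$ for all $z\ge0$.
\item[(b)] $\int_r^sw\le\int_{r-V}^{s+V}\tilde u$ whenever $r<s$.
\item[(c)] $\int\tilde u\,d\le\int uD+\int X|D'|$.
\end{itemize}
\end{lemma}

\begin{proof}
On an unused arc, take $\tilde u=0$ and $t^*=t$. On a used arc, $D\le V$ almost everywhere on $\{u>0\}$, because no trip taken lasts longer than $V$. Since $D'\le0$ elsewhere, $(D-V)_+$ is nonincreasing, and so $D\le V$ everywhere. All vehicles present at time $t$ leave by $\tau(t)$, which gives $X\le MV$.

On a Vickrey arc, take $\tilde u=w$ and $t^*=t-T$. Then $w(t)=M$ whenever $d(t)>T$, which gives (a). Property (b) is immediate.

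On a link delay arc, use the times $r_i$ of Lemma \ref{arc}, with $r_i=r_0+iT$ for $i<0$. For $t\in[r_i,r_{i+1})$, let $t^*=r_i$ and let $\tilde u(t)$ be the mean of $w$ on this interval. Exactly $X(r_i)$ vehicles leave during the interval, so
\[
\tilde u=X(r_i)/D(r_i)=M(1-T/d).
\]
Thus $d=c(\tilde u)$, which gives (a). The intervals have length at most $V$, which gives (b).

In both cases $\int\tilde u\,d=\int w\,d=\int u(t)\,d(\tau(t))\,dt$, and $\tau(t)^*\in[t,\tau(t)]$. Hence
\[
d(\tau(t))\le D(t)+\int_t^{\tau(t)}|D'| .
\]
Multiplying by $u(t)$ and applying Fubini's theorem gives (c).
\end{proof}

\begin{theorem}\label{positive}\textbf{(Static limit)}
Let A($\varepsilon$) hold on a network of Vickrey and affine link delay arcs whose paths have at most $L$ arcs. Then every DUE satisfies
\[
\Gamma_\varepsilon(h)\le15\sqrt{\varepsilon L}.
\]
\end{theorem}

\begin{proof}
Let $y$ be any path flow with $Z(y)<\infty$. Denote its O-D volumes by $Q_k'$ and their sum by $N'$. The proof has three parts.

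\textbf{Part 1.} We first bound $Z(x)$. A traveler who departs in $[t-S,t]$ and uses arc $a$ leaves it during $[t-S,t+V]$. By Lemma \ref{sample}(b), $x_a(t)$ is at most the mean of $\tilde u_a$ over $[t-S-V,t+2V]$. Jensen's inequality gives $\int B_a(x_a)\le\int B_a(\tilde u_a)$, which is finite. Lemma \ref{sample}(a) then yields
\begin{equation}\label{compare}
Z(y)-Z(x)\ge\sum_p\int y_p\Big(\sum_{a\in p}d_a+\mathcal F_k\Big)-\Big(\sum_a\int\tilde u_ad_a+\sum_p\int\mathcal F_kx_p\Big),
\end{equation}
where $k$ is the O-D pair of $p$.

The total travel time is $\sum_a\int X_a\le NV$. Applying \eqref{variation} to $z_a=X_a/V$ in Lemma \ref{sample}(c) gives
\[
\sum_a\int\tilde u_ad_a\le\sum_a\int u_aD_a+NV(2\sqrt\varepsilon+2\varepsilon).
\]
The averaging \eqref{avg} spreads a departure at time $t$ over $[t,t+S]$, an interval that contains its arrival time. Hence
\[
\sum_p\int\mathcal F_kx_p\le\sum_p\int h_p\,\mathcal F_k\circ\tau_p+\varepsilon SN .
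\]
Travel times and penalties add up to $\sum_kv_kQ_k$. The last bracket in \eqref{compare} is therefore at most
\begin{equation}\label{first}
\sum_kv_kQ_k+NV(3\sqrt\varepsilon+2\varepsilon).
\end{equation}

\textbf{Part 2.} We claim that for every path $p\in\mathcal P_k$, used or not, and every $t$,
\begin{equation}\label{dual}
\sum_{a\in p}d_a(t)+\mathcal F_k(t)\ge v_k-\varepsilon V-\sum_{a\in p}\int_{t-V}^{t+V}|D_a'| .
\end{equation}
Put $s=v_k-\mathcal F_k(t)\le V$. We may assume $s>0$. The inequality $\Psi_p(t)\ge v_k$ implies $\tau_p(t)-t\ge s/(1+\varepsilon)$. Let $i$ be the first index in \eqref{times} with $t_{i+1}-t\ge s/(1+\varepsilon)$. Then $t_1,\dots,t_i$ lie in $[t,t+V]$, and
\[
s-\varepsilon V\le\sum_{j\le i}D_{a_j}(t_j)\le\sum_{a\in p}\Big(d_a(t)+\int_{t-V}^{t+V}|D_a'|\Big).
\]
This proves the claim.

Multiply \eqref{dual} by $y_p$, integrate and sum. Apply \eqref{variation} with $z_a(t)$ equal to the mean of $y_a$ over $[t-V,t+V]$, and with $Y=LN'$. The first sum in \eqref{compare} is then at least
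\begin{equation}\label{second}
\sum_kv_kQ_k'-V\big(\varepsilon N'+4\sqrt{\varepsilon LNN'}+4\varepsilon N\big).
\end{equation}

\textbf{Part 3.} Combining \eqref{compare}, \eqref{first} and \eqref{second} gives
\begin{equation}\label{key}
Z(x)-Z(y)\le\sum_kv_k(Q_k-Q_k')+V\big(\varepsilon N'+4\sqrt{\varepsilon LNN'}+(3\sqrt\varepsilon+6\varepsilon)N\big).
\end{equation}
For $Q'=Q/(1+3\sqrt\varepsilon)$, the right side is at most $NV(4\sqrt{\varepsilon L}+6\sqrt\varepsilon+7\varepsilon)$. Since $\varepsilon\le1/2$, this is at most $15NV\sqrt{\varepsilon L}$.
\end{proof}

On a fixed network, the theorem gives convergence as the peak period is lengthened.

\begin{corollary}
Fix a network of Vickrey and affine link delay arcs, and demands $Q$. Let each $G_k$ be $1$-Lipschitz, with minimum $0$ and $G_k(s)\to\infty$ as $|s|\to\infty$. For $\nu\ge2$, let $h^\nu$ be any DUE for the demands $\nu Q$ and the penalties $G_k(t/\nu)$.

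Then the equilibrium costs stay bounded as $\nu\to\infty$. Every sequence $\nu\to\infty$ has a subsequence along which the measures $h_p^\nu(\nu s)\,ds$ converge weakly to a minimizer of $Z$ for the data $(Q,G)$. If all arcs are link delay arcs, the limiting arc flows are unique.
\end{corollary}

\begin{proof}
Here $\varepsilon=1/\nu$ and the total demand is $\nu N$. Let $y$ send $2\nu N$ travelers along one path of a pair whose cost is $V_\nu$, at rate $\frac12\min_aM_a$, starting at time $0$. Then $Z(y)=O(\nu)$. Since $Z(x)\ge0$, inequality \eqref{key} gives $(1-o(1))\nu NV_\nu\le O(\nu)$. So $V_\nu$ is bounded.

It follows that the functions $\hat x^\nu(s)=x^\nu(\nu s)$ are bounded and supported in a fixed interval. A subsequence converges weakly in $\mathcal L^2$ to some $\hat x$ with volumes $Q$. The rescaled averaging window tends to zero, so $h^\nu(\nu s)\,ds$ has the same limit.

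Now form $Z$ with the penalties $G$. For any $y$ with volumes $Q$, Theorem \ref{positive} and rescaling give
\[
Z(\hat x^\nu)\le Z\big(y/(1+3\nu^{-1/2})\big)+o(1)\le Z(y)+o(1).
\]
The functional $Z$ is convex and lower semicontinuous, hence weakly lower semicontinuous. Thus $Z(\hat x)\le Z(y)$. The last assertion follows from strict convexity of the $B_a$.
\end{proof}

\section{Failure of the static limit for kinematic waves}\label{fail}

For a classical solution of \eqref{lwr}, $\int u\log u\,dt$ is the same at both ends of the arc. The entropy balance therefore does not restrict smooth waves. The next theorem shows that they do occur in equilibrium.

\begin{theorem}\label{negative}\textbf{(Persistent waves)}
Let $\rho$ be smooth on $[0,M)$ and not linear. There are positive constants $\gamma,\kappa,\varepsilon_0,V_0$, depending only on $\rho$, with the following property.

For each $\varepsilon\in(0,\varepsilon_0]$ there is an acyclic network whose arcs all have the diagram $\rho$, and in which each O-D pair is joined by exactly one path, of $15$ arcs. For every sufficiently large $H$, there are demands, penalties satisfying A($\varepsilon$), and a DUE $h$ on this network such that:
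\begin{itemize}
\item[(i)] no queue or shock forms, and $V\le V_0$;
\item[(ii)] there are two intervals of length $H$ on which $h$ is periodic and each path has the same mean departure rate per period, while the mean travel times in the two intervals differ by at least $\gamma$;
\item[(iii)] $\Gamma_\varepsilon(h)\ge\kappa$.
\end{itemize}
The period in (ii) depends only on $\rho$.
\end{theorem}

We first construct a wave on one arc. We then show how to cross eight copies of it at an optimal departure time. Finally, we fill all eight waves with travelers who do so.

\subsection{A symmetric wave}

Call an arc of unit length a \textit{road}. Choose $\bar u\in(0,M)$ with $R''(\bar u)>0$. Then $\bar uR'(\bar u)-R(\bar u)>0$. Neither $\varepsilon$ nor $\Gamma_\varepsilon$ depends on the units of time and vehicles, so we choose these units to make
\[
\bar u=1,\qquad R'(1)-R(1)=3\pi/2 .
\]
Put $c_0=c(1)$. Error terms in $\alpha$ below hold together with derivatives of every fixed order.

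\begin{lemma}\label{wave}
For small $\alpha\ge0$, a road has a regular $2\pi$-periodic inflow $u_\alpha$ of mean $1$, smooth in $(\alpha,t)$ and with $u_0=1$, that has the following properties. Let $\theta(n)$ be the entry time of the vehicle with cumulative count $n\in\R$.
\begin{itemize}
\item[(a)] If $\alpha>0$, the mean travel time per vehicle exceeds $c_0$.
\item[(b)] $\tau'(\theta(n))\,\tau'(\theta(-n))=1$ for all $n$.
\item[(c)] For some linear combination $q$ of $1$, $\cos2t$ and $\sin2t$,
\begin{align*}
\theta(n)&=n+\alpha\sin(n+3\pi/4)+O(\alpha^2),\\
D(t)&=c_0-\sqrt2\,\alpha\cos t+\alpha^2q(t)+O(\alpha^3).
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
Let $\vartheta(n,\xi)$ be the time at which vehicle $n$ passes the position $\xi\in[-\frac12,\frac12]$. The flow is $1/\partial_n\vartheta$, and \eqref{lwr} becomes
\[
\partial_\xi\vartheta=P(\partial_n\vartheta),\qquad P(z)\doteq zR(1/z).
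\]
Here $P(1)=c_0$, $P'(1)=-3\pi/2$ and $P''(1)=R''(1)>0$. Prescribe $\vartheta(n,0)=n+\alpha\sin n$ at the midpoint of the road. For small $\alpha$, characteristics give a unique smooth solution, and $\vartheta-n$ is $2\pi$-periodic in $n$. Expansion in $\alpha$ gives
\[
\vartheta=n+c_0\xi+\alpha\sin\big(n-\tfrac{3\pi}2\xi\big)+\tfrac12\alpha^2P''(1)\,\xi\cos^2\big(n-\tfrac{3\pi}2\xi\big)+O(\alpha^3).
\]
Shift the clock so that $\theta(n)=\vartheta(n,-\frac12)+c_0/2$. Then $D(\theta(n))=\vartheta(n,\frac12)-\vartheta(n,-\frac12)$. Inverting $\theta$ adds, at order $\alpha^2$, only a product of two first harmonics. This proves (c).

Uniqueness gives $\vartheta(-n,-\xi)=-\vartheta(n,\xi)$. Thus $\tau(\theta(n))=c_0-\theta(-n)$, so $\tau'(\theta(n))=\theta'(-n)/\theta'(n)$. This proves (b).

The mean travel time is the mean of $P(\partial_n\vartheta)$ over $n$ and $\xi$. The function $\partial_n\vartheta$ has mean $1$ and is not constant for $\alpha>0$. Jensen's inequality gives (a).
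\end{proof}

\subsection{Optimal trips through eight waves}

Consider eight roads in series, each carrying the same $2\pi$-periodic inflow $u$ with exit time function $\tau$. Let them be separated by constant delays $s=(s_1,\dots,s_7)\in[2\pi,4\pi)^7$, which we also regard as a point of $\T^7$. Put
\[
t_1=t,\quad t_{j+1}=\tau(t_j)+s_j,\quad\Delta(t,s)=\tau(t_8)-t,\quad m(s)=\min_t\Delta(t,s).
\]
For $u=u_\alpha$, a trip $(t,s)\in\T^8$ can equally be described by the counts $n_j=\theta^{-1}(t_j)\in\T$. The map $(n_1,\dots,n_8)\mapsto(t,s)$ is a diffeomorphism of $\T^8$ that depends smoothly on $\alpha$.

\begin{lemma}\label{eight}
There is $\alpha_0>0$ such that, for $0\le\alpha\le\alpha_0$ and every $n$, the trip with counts
\begin{equation}\label{curve}
\big(n,\ n+\pi,\ n+\tfrac\pi2,\ n+\tfrac{3\pi}2,\ -n,\ -n+\pi,\ -n+\tfrac\pi2,\ -n+\tfrac{3\pi}2\big)
\end{equation}
satisfies $\Delta(t,s)=m(s)$.
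\end{lemma}

\begin{proof}
Let $\varphi_n(z)\doteq\tau(\theta(n)+z)-\tau(\theta(n))$. Shifting the departure by $z$ shifts the arrival by $\Phi(z)=\varphi_{n_8}\circ\dots\circ\varphi_{n_1}(z)$. We must show that $\Phi(z)\ge z$ for all $z$.

By Lemma \ref{wave}(c),
\begin{align*}
\varphi_n(z)&=z-\sqrt2\,\alpha\,[\cos(n+z)-\cos n]+\alpha^2\omega(n,z)+O(\alpha^3),\\
\omega(n,z)&=\sqrt2\sin(n+\tfrac{3\pi}4)\,[\sin(n+z)-\sin n]+q(n+z)-q(n).
\end{align*}
Replacing $n$ by $n+\pi$ reverses the first-order term and preserves $\omega$. Hence
\begin{align*}
\varphi_{n+\pi}\circ\varphi_n(z)&=z+\alpha^2\Omega(n,z)+O(\alpha^3),\\
\Omega(n,z)&=2\omega(n,z)+2\sin(n+z)\,[\cos(n+z)-\cos n].
\end{align*}
As a function of $n$, $\Omega$ is a combination of $1$, $\cos2n$ and $\sin2n$. Its mean over $n$ is
\[
(1-\cos z+\sin z)-\sin z=1-\cos z .
\]
Therefore $\Omega(n,z)+\Omega(n+\frac\pi2,z)=2(1-\cos z)$. The same holds with $-n$ in place of $n$, so
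\[
\Phi(z)=z+4\alpha^2(1-\cos z)+r(z),
\]
where $r$ is $2\pi$-periodic and $r''=O(\alpha^3)$ uniformly in $n$ and $z$.

Each $\varphi_{n_j}$ fixes $0$, so $r(0)=0$. Modulo $2\pi$, the last four counts in \eqref{curve} are the negatives of the first four, in some order. Lemma \ref{wave}(b) gives $\Phi'(0)=1$, and so $r'(0)=0$. Thus $|r(z)|\le C\alpha^3z^2$ on $[-\pi,\pi]$. On this interval $1-\cos z\ge2z^2/\pi^2$, which proves the claim for small $\alpha$.
\end{proof}

Let $f(t,s)\ge0$ be a smooth function on $\T^8$. We call it \textit{consistent} with $u$ if, for each $j$, the image of $f(t,s)\,dt$ under $t\mapsto t_j$, averaged over $s\in\T^7$, equals $u\,dt$. We call it \textit{$\delta$-optimal} if $\Delta\le m+\delta$ on its support.

\begin{lemma}\label{fill}
For every $\delta>0$ there is a smooth family $f_\alpha$, $0\le\alpha\le\alpha_0$, such that $f_\alpha$ is consistent with $u_\alpha$ and $\delta$-optimal.
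\end{lemma}

\begin{proof}
In the coordinates $(n_1,\dots,n_8)$, the function $\Delta-m$ is continuous, jointly with $\alpha$, and vanishes on the curve \eqref{curve}. It is therefore at most $\delta$ on a neighborhood of that curve, for all $\alpha\le\alpha_0$.

Distribute $n$ uniformly in \eqref{curve}. Each coordinate is then uniform on $\T$. Convolve this measure with a smooth probability kernel of small support. The result is a smooth density, supported in the neighborhood, whose eight marginals are still uniform.

Let $f_\alpha$ be its image in the coordinates $(t,s)$, normalized to have mean $1$. The image of $dn$ under $\theta$ is $u_\alpha\,dt$, which gives consistency.
\end{proof}

\subsection{Construction of the equilibrium}

\begin{proof}[Proof of Theorem \ref{negative}]
Decrease $\alpha_0$ so that $|\partial_t\Delta|\le1/4$ for all $\alpha\le\alpha_0$. Let $c_0+\gamma$ be the mean travel time under $u_{\alpha_0}$; by Lemma \ref{wave}(a), $\gamma>0$. Given $\varepsilon$, we shall choose $\delta$ small, and then an integer $K$ and a length $H$ large. The proof has four parts.

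\textbf{Part 1. A slowly varying family.} Let $\bar f(s)$ be the mean of $f_{\alpha_0}(t,s)$ over $t$. Define pairs $(f^\sigma,u^\sigma)$ as follows.
\begin{center}
\begin{tabular}{lll}
\hline
range of $\sigma$ & $f^\sigma$ & $u^\sigma$\\
\hline
$[0,1]$ & $\mu\bar f$, with $\mu$ rising from $0$ to $1$ & $\mu$\\
$[1,2]$ & $\bar f$ & $1$\\
$[2,3]$ & convex combinations leading from $\bar f$ to $f_0$ & $1$\\
$[3,4]$ & $f_\alpha$, with $\alpha$ rising from $0$ to $\alpha_0$ & $u_\alpha$\\
$[4,5]$ & $f_{\alpha_0}$ & $u_{\alpha_0}$\\
\hline
\end{tabular}
\end{center}
On $[5,9]$, run the first four stages backwards. Outside $[0,9]$, both functions vanish. Make each transition constant near its endpoints, so that the family is smooth in $\sigma$.

Every $f^\sigma$ is consistent with $u^\sigma$ and $\delta$-optimal. For the waves, this is Lemma \ref{fill}. For constant inflows, the maps $t\mapsto t_j$ are translations and $\Delta$ does not depend on $t$. Write $\Delta^\sigma$ and $m^\sigma$ for the corresponding travel times and minima. The function $m^\sigma(s)$ is Lipschitz in $\sigma$, uniformly in $s$. Also $|\partial_t^2\Delta^\sigma|\le C$, with $C$ independent of $\delta$.

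\textbf{Part 2. The network and its loading.} Take a road $(j,b)$ for each $j\in\{1,\dots,8\}$ and $b\in(\mathbb Z/K\mathbb Z)^7$. For $j\le7$ and $i\in\{0,\dots,K-1\}$, add a \textit{connector} from the end of $(j,b)$ to the start of $(j+1,b+ie_j)$, where $e_j$ is the $j$-th unit vector. The connector has the diagram $\rho$, and its length is chosen to give the free-flow time $2\pi(1+i/K)$.

The origins are the starts of the roads $(1,b)$, and the destinations are the ends of the roads $(8,b')$. Exactly one path joins each such pair. It has $15$ arcs, and $b'-b$ determines its connector times $s$. On this path put
\[
h_p(t)\doteq K^{-7}f^{t/H}(t,s).
\]
Define the demands by integration, and discard the pairs with zero demand. For each of the $K^7$ grid values of $s$, exactly one path passes through any given road. By symmetry, all roads with the same $j$ have the same inflow.

We claim that, as $K,H\to\infty$, all inflows are regular and the actual travel time satisfies
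\begin{equation}\label{approx}
\Delta_p(t)\doteq\tau_p(t)-t=\Delta^{t/H}(t,s)+o(1).
\end{equation}
Errors here are uniform in $t$ and $p$, together with derivatives of every fixed order.

We argue by induction on $j$. Suppose that the actual entry times into the $j$-th roads differ by $o(1)$ from the times $t_j$ computed with $\sigma=t/H$. This is trivial for $j=1$. The parameter $t/H$ changes by $O(1/H)$ during a trip. Hence, up to $o(1)$, the inflow of a $j$-th road is a Riemann sum for the average in the definition of consistency. It therefore equals $u^{t/H}(t)+o(1)$.

The translates of the inflows $u^\sigma$ form a compact family of regular inflows. By Fact 4, the exit time function differs by $o(1)$ from that of $u^{t/H}$. Each following connector receives $K^6$ path flows, each of size $O(K^{-7})$. Its inflow is $O(1/K)$ with all derivatives, so Fact 4 shows that its travel time is $s_j+o(1)$. This completes the induction and proves \eqref{approx}. In particular, no queue or shock forms.

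\textbf{Part 3. The penalties.} Take $K$ and $H$ so large that the error in \eqref{approx} is at most $\delta$ and $\tau_p'\ge1/2$. Put
\[
\widehat\Delta_p(t)\doteq\min\{\Delta_p(t),\ m^{t/H}(s)+2\delta\}.
\]
By $\delta$-optimality, $\widehat\Delta_p=\Delta_p$ wherever $h_p>0$.

Wherever $\widehat\Delta_p=\Delta_p$, we have $\Delta^\sigma\le m^\sigma+3\delta$ for $\sigma=t/H$. There, Fact 2 and \eqref{approx} give $|\Delta_p'|\le\sqrt{6C\delta}+o(1)$. The other term of the minimum has slope $O(1/H)$. Choose $\delta\le\gamma/6$ with $\sqrt{6C\delta}\le\varepsilon/4$. For large $K$ and $H$, the function $\widehat\Delta_p$ is then Lipschitz with constant $\varepsilon/2$.

For the pair $k$ served by $p$, define
\[
v_k\doteq\max_t\widehat\Delta_p(t),\qquad\mathcal F_k(\tau_p(t))\doteq v_k-\widehat\Delta_p(t).
\]
These penalties satisfy A($\varepsilon$). Moreover $\Psi_p=v_k+\Delta_p-\widehat\Delta_p\ge v_k$, with equality wherever $h_p>0$. Thus $h$ is an exact DUE. By \eqref{approx}, $V$ is bounded by a constant $V_0$ depending only on $\rho$. This proves (i).

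\textbf{Part 4. The discrepancy.} On both $[H,2H]$ and $[4H,5H]$, path $p$ has the mean departure rate $\bar h_p=K^{-7}\bar f(s)$. The mean time spent on the eight roads is $8c_0+o(1)$ in the first interval and $8(c_0+\gamma)+o(1)$ in the second. The mean times on connectors differ by $o(1)$. This proves (ii).

Let $m_p^1$ and $m_p^2$ be the values of $m^\sigma(s)$ in the two intervals, and put $\bar h=\sum_p\bar h_p$. By the preceding paragraph and $\delta$-optimality, for large $K$,
\begin{equation}\label{gain}
\sum_p\bar h_p(m_p^2-m_p^1)\ge(8\gamma-2\delta)\,\bar h .
\end{equation}
Let $J_1$ and $J_2$ be the middle thirds of the two intervals, and take $H\ge3S$. On $J_i$ we have
\[
|\mathcal F_k-(v_k-m_p^i)|\le2\delta,\qquad x_p=\bar h_p\big(1+O(\sqrt\varepsilon)\big).
\]
The second estimate holds because the average of a nonnegative $2\pi$-periodic function over a window of length $S$ is within a factor $1\pm2\pi/S$ of its mean.

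For small $\eta>0$, put $y_p=x_p+\eta\bar h_p(\mathbf 1_{J_2}-\mathbf 1_{J_1})$. This flow is nonnegative, lies below capacity, and has the same O-D volumes as $x$. By convexity,
\[
Z(y)-Z(x)\le\sum_p\int(y_p-x_p)\Big(\sum_{a\in p}c_a(y_a)+\mathcal F_k\Big)dt .
\]
On $J_1\cup J_2$, the sum $\sum_{a\in p}c_a(y_a)$ varies by at most $C'(\eta+\sqrt\varepsilon)$, where $C'$ depends only on $\rho$. Fix $\eta$ and $\varepsilon_0$ so small that this is at most $2\gamma$. Then \eqref{gain} gives
\[
Z(y)-Z(x)\le\eta\,\frac H3\,\bar h\,(2\gamma+6\delta-8\gamma)\le-\frac53\,\eta\gamma H\bar h .
\]
Finally, $N\le10H\bar h$ for large $K$ and $H$. Hence (iii) holds with $\kappa=\eta\gamma/(6V_0)$.
\end{proof}

A kinematic wave arc with linear $\rho$ is a Vickrey arc. Theorems \ref{positive} and \ref{negative} therefore give the following characterization.

\begin{theorem}\label{dichotomy}
Let $\rho$ be smooth on $[0,M)$. Let $\Gamma^*(\varepsilon,L)$ be the supremum of $\Gamma_\varepsilon(h)$ over all networks with the diagram $\rho$ and paths of at most $L$ arcs, all demands, all penalties satisfying A($\varepsilon$), and all equilibria $h$. Then
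\[
\lim_{\varepsilon\to0}\Gamma^*(\varepsilon,L)=0\ \text{ for every }L\quad\Longleftrightarrow\quad\rho\text{ is linear}.
\]
\end{theorem}

\subsection{An exactly periodic equilibrium on four arcs}

The preceding construction uses a large network and penalties with small ripples. If we may design the diagrams and allow flows that are periodic on the whole time axis, neither is needed.

\begin{proposition}\label{four}
There is a network with one O-D pair, made of two parallel kinematic wave arcs followed by two more, each with its own smooth $R$ satisfying $R''>0$, that has the following property. It carries a smooth periodic flow under which all paths and all departure times give the same travel time. This time strictly exceeds the travelers' average static travel time at the mean arc flows.
\end{proposition}

\begin{proof}
Put $\theta_1(n)=n+\alpha\cos n$ and $\theta_2(n)=n-\alpha\cos n=-\theta_1(-n)$. Let
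\[
e_\pm^\Lambda(n)=1\pm(\alpha\cos n+\Lambda\alpha^2\cos2n).
\]
We prescribe the inflows and exit times, and then find diagrams that realize them.

The first two arcs receive the images of $e_\pm^\Lambda\,dn$ under $\theta_1$, and have the exit map $\theta_1(n)\mapsto\theta_2(n)+2\pi$. The last two receive the images of $e_\pm^{-\Lambda}\,dn$ under $\theta_2$, and have the exit map $\theta_2(n)\mapsto\theta_1(n)+2\pi$. The four path flows $\frac12e_i^\Lambda e_j^{-\Lambda}\,dn$, with $i,j\in\{+,-\}$, produce these arc flows. Every trip then lasts $4\pi$.

The functions $e_\pm^\Lambda$ are even, so the prescribed outflow of each arc is $w(t)=u(-t)$. Expansion shows that each of the four inflows has the form
\[
u=1+\sqrt2\,\alpha\cos z-\alpha^2(\Lambda+q_1)\sin2z+\alpha^2(q_2+q_3\cos2z)+O(\alpha^3).
\]
Here $z=t-t_0$ with $t_0\in\{\pm\pi/4,\pm3\pi/4\}$, and the constants $q_i$ do not depend on $\Lambda$. Fix $\Lambda$ so that $\Lambda+q_1>0$ on all four arcs.

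For small $\alpha$, the function $(u-1)/\alpha$ has one nondegenerate maximum and one nondegenerate minimum per period. Let $t\mapsto t^\sharp$ be the smooth decreasing involution, close to $t\mapsto2t_0-t$, that satisfies $u(t^\sharp)=u(t)$. The expansion gives
\[
\frac{t+t^\sharp-2t_0}\alpha=-2(\Lambda+q_1)\,\frac{u-1}\alpha+O(\alpha).
\]
By the Morse lemma and Fact 3, the left side is a smooth function of $\alpha$ and $(u-1)/\alpha$, including at the extreme values of $u$. Hence the formula
\[
R'(u(t))\doteq4\pi-t-t^\sharp
\]
defines $R'$ smoothly on the range of $u$, with $R''=2(\Lambda+q_1)+O(\alpha)>0$. The characteristic entering at time $t$ leaves at time $4\pi-t^\sharp$. So the inflow is regular and the outflow is $u(-t)$, as required.

The increasing maps that carry $u\,dt$ to $w\,dt$ form an ordered one-parameter family. It thus remains to match the mean travel time $\int_\T R(u)\big/\int_\T u$ with the prescribed mean, which is $2\pi+O(\alpha)$. Let $u_*=\min u$. Extend $R'$ to a positive smooth function on $[0,2]$ with $R''>0$, and take $M=2$. The extension can give $R(u_*)=\int_0^{u_*}R'$ any value in $(0,u_*R'(u_*))$. Since $R'(u_*)\ge5\pi/2-O(\alpha)$, the required value is available.

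Finally, let $\bar u$ be the mean of $u$. Jensen's inequality shows that the mean travel time on each arc strictly exceeds $R(\bar u)/\bar u=c(\bar u)$.
\end{proof}

\section{Conclusion}

Whether static assignment approximates SRDC-DUE under slowly varying penalties depends on the link dynamics, and slow variation alone does not guarantee it.
\begin{enumerate}
\item Vickrey and affine link delay arcs produce entropy whenever their delays change, and departure time choice limits that production. Every equilibrium is therefore nearly static when $\varepsilon L$ is small, for any number of O-D pairs.
\item Kinematic wave arcs with a smooth nonlinear uncongested branch carry waves without producing entropy. On suitable networks with suitable penalties, equilibrium behavior sustains these waves, and mean flows no longer determine travel times.
\end{enumerate}
Three questions remain open. The first is whether the failure occurs on a single fixed network for a prescribed diagram, such as Greenshields'. The second is how large the discrepancy can be, since our construction uses waves of small amplitude. The third is the effect of spillback.

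\end{document}
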